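# Superlinear Lower Bounds on the Local VC-Dimension of Smooth Neural Networks of Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the VC-dimension of a fully connected network whose weights and inputs are confined to arbitrary open sets, assuming only that the output vanishes somewhere on their product. The activation function is smooth and is not a polynomial on any interval.

Suppose that the depth is fixed, that there are at least two hidden layers, and that the input dimension and the widths are within a constant factor of each other. We show that the VC-dimension is $\Omega(W\log W)$, where $W$ is the number of weights, however small the open sets are and wherever they lie. For rational activations this is the order of the VC-dimension of the unrestricted network. Under the same assumptions, a ball of small radius $\rho$ around a generic weight vector shatters $\Theta(W\log D)$ bounded inputs with margin $\rho^D$, for $4\le D\le W$.

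For one hidden layer with $n$ inputs and $h$ units, we obtain the bound $(n-1)(h-1)$, and $\Omega(W\log\log h)$ when $h=O(n)$. This answers a question of Lee, Bartlett and Williamson about open sets of weights that do not contain the origin.

## 1 Introduction

A network is often trained within a small part of its weight space. Weight decay keeps it near the origin, and fine-tuning keeps it near a network found earlier. We ask how far such a restriction can reduce the number of examples needed for learning. In the probably approximately correct framework, error $\epsilon$ requires $\Omega(v/\epsilon)$ examples, where $v$ is the VC-dimension [Ehrenfeucht *et al.* 1989].

**Definition 1** *Let $f:\mathbf R^W\times\mathbf R^n\to\mathbf R$, and let $A\subset\mathbf R^W$ and $X\subset\mathbf R^n$ be open. A finite set $S\subset X$ is* shattered *if each of its subsets equals $\{x\in S:f(a,x)>0\}$ for some $a\in A$. The* VC-dimension $\mathrm{VC}(A,X)$ *is the supremum of the sizes of shattered sets. The pair $(A,X)$* has a boundary *if $f$ vanishes somewhere on $A\times X$.*

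If $A$ and $X$ are connected and there is no boundary, the VC-dimension is zero.

With unrestricted weights, sigmoidal networks of fixed depth can have VC-dimension $\Omega(W\log W)$ [Maass 1994, Sakurai 1993]. Larger bounds hold when the depth grows [Koiran and Sontag 1997, Bartlett *et al.* 1998, Bartlett *et al.* 2019]. These constructions set the weights to specially designed values, and for sigmoids they use large weights to imitate threshold gates. They give no information about a prescribed small set $A$.

That problem was taken up in [Lee *et al.* 1995], which gives a bound proportional to $W$ for two layer tanh networks in any neighbourhood of the origin. (The general theorem in that paper needed correction; see [Lee *et al.* 1997] and [Erlich *et al.* 1997].) Its authors asked whether the VC-dimension is proportional to $W$ in every open set of weights for which boundaries exist.

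Their method rests on the rank of a Jacobian, as do the recent local lower bounds for ReLU networks in [Bona-Pellissier *et al.* 2024] and [Grigsby and Lindsey 2024]. A rank cannot exceed $W$. One might expect $W$ to be the right answer in a small generic ball, because the network is then close to its linearization in the weights [Jacot *et al.* 2018], and the linearization has VC-dimension at most $W$ [Wenocur and Dudley 1981]. We know of no published superlinear bound that holds in arbitrary open sets of weights and inputs.

We show that this expectation fails at every boundary point, for networks of fixed depth whose widths and input dimension are comparable. The activation may be any smooth function that is not a polynomial on any interval.

With two or more hidden layers, the full $\Omega(W\log W)$ bound holds whenever $(A,X)$ has a boundary (Corollary 8). A learner therefore needs $\Omega(W\log W/\epsilon)$ examples in the worst case even if it is told the target weights in advance to any fixed precision. For rational activations, no such restriction lowers the VC-dimension by more than a constant factor. For the other activations we obtain matching upper and lower bounds when the margin is a power of the radius (Corollary 9). With one hidden layer, the VC-dimension is also superlinear in every such pair of open sets (Theorem 12).

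Like the constructions of [Maass 1994] and [Bartlett *et al.* 1998], our main proof stores several bits in each weight and uses the input as an address. Here, however, the network is given and can only be perturbed, so no gates can be built. We instead make a perturbation of the first layer cancel exactly, except at the address where it is wanted. We then read the stored bits from the direction of the normal to the decision boundary.

Throughout, smooth means $C^\infty$ and $\log$ has base 2.

## 2 Smoothly Parametrized Classes

**Definition 2** *Fix $f$ and $X$. For $a_0\in\mathbf R^W$, $0<\rho<1$ and an integer $D\ge1$, let $V_D(a_0,\rho)$ be the supremum of the sizes of finite sets $S\subset X$ with the following property. For every $s:S\to\{-1,1\}$ there is an $a$ with $|a-a_0|\le\rho$ and $s(x)f(a,x)\ge\rho^D$ on $S$.*

This quantity is nondecreasing in $D$. It is at most $\mathrm{VC}(A,X)$ when the ball lies in $A$.

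Upper bounds come from the theorem of [Warren 1968]: $M\ge W$ polynomials of degree at most $D$ in $W$ variables take at most $(4eDM/W)^W$ sign vectors in $\{-1,1\}^M$. We apply it as in [Goldberg and Jerrum 1995].

**Lemma 3** *Let $\lambda=\log(4eD)$. If $M$ polynomials of degree at most $D$ in $W$ variables take all $2^M$ sign vectors, then $M\le W(\lambda+\log 2\lambda)$. If $f$ is smooth and $X$ is bounded, then $V_D(a_0,\rho)$ obeys the same bound for every $a_0$ and all sufficiently small $\rho$.*

**Proof.** We may assume $t=M/W\ge1$. Warren's theorem gives $t\le\lambda+\log t$. As $\lambda>3$, this forces $t\le2\lambda$, and hence $t\le\lambda+\log2\lambda$.

For the second claim, replace $f(\cdot,x)$ by its Taylor polynomial of degree $D$ at $a_0$. The error on the ball is $O(\rho^{D+1})$, uniformly on $X$. It cannot change a sign that has margin $\rho^D$. $\square$

For lower bounds we use the following condition. Let $r,d\ge1$ and $q=\binom{r+d}{r}$. Let $\Phi(y,\eta)$ be smooth near the origin, where $y=(y_0,y')\in\mathbf R\times\mathbf R^r$ acts as a parameter and $\eta\in\mathbf R^q$ as an input. Suppose that $\Phi=0$ and $\partial\Phi/\partial y_0\ne0$ at the origin. Solve $\Phi(y,0)=0$ as $y_0=\varphi(y')$, and put
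$$\psi_l(y')=\frac{\partial\Phi}{\partial\eta_l}\big((\varphi(y'),y'),0\big),\qquad l=1,\dots,q.$$
Call $\Phi$ *$d$-regular* if, in addition, the degree $d$ Taylor polynomials of $\psi_1,\dots,\psi_q$ at $0$ form a basis of the polynomials of degree at most $d$ in $y'$.

The basis condition says that a determinant is nonzero. By implicit differentiation, this determinant is a polynomial in finitely many derivatives of $\Phi$ at the origin, divided by a power of $\partial\Phi/\partial y_0$.

**Lemma 4** *Let $\Phi$ be $d$-regular and $M=\lfloor\log q\rfloor$. For all small $\varepsilon>0$ there are inputs $\eta^1,\dots,\eta^M=O(\varepsilon)$ such that, for each $s\in\{-1,1\}^M$, some $y=O(\varepsilon)$ satisfies*
$$s_\nu\,\Phi(y,\eta^\nu)\ge\tfrac12\varepsilon^{2d+1},\qquad \nu=1,\dots,M.$$

**Proof.** The polynomials of degree at most $d$ form a space of dimension $q\ge2^M$. So there are points $\omega_s\in\mathbf R^r$, one for each sign vector $s$, and polynomials $P_\nu$ in this space with $P_\nu(\omega_s)=s_\nu$.

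Choose $\beta^\nu\in\mathbf R^q$ so that $\beta^\nu\cdot\psi$ has Taylor polynomial $\varepsilon^dP_\nu(y'/\varepsilon)$. The coefficients of this polynomial are bounded as $\varepsilon\to0$, so $\beta^\nu=O(1)$. Hence
$$\beta^\nu\cdot\psi(\varepsilon\omega_s)=s_\nu\varepsilon^d+O(\varepsilon^{d+1}).$$
Take $\eta^\nu=\varepsilon^{d+1}\beta^\nu$ and $y=(\varphi(\varepsilon\omega_s),\varepsilon\omega_s)$. Since $\Phi(y,0)=0$ exactly,
$$\Phi(y,\eta^\nu)=\eta^\nu\cdot\psi(\varepsilon\omega_s)+O(|\eta^\nu|^2)=s_\nu\varepsilon^{2d+1}+O(\varepsilon^{2d+2}).\qquad\square$$

With $r=1$, two parameters control $\lfloor\log(d+1)\rfloor$ labels. Our task is to find many independent copies of this situation inside an arbitrary network.

## 3 Neural Networks

**Definition 5** *A* network *has $n$ inputs, hidden layers of widths $h_1,\dots,h_L$, and one output $f(a,x)$. Each hidden unit applies $\sigma$ to its* net input*, an affine function of the preceding layer. The output is an affine function of the last hidden layer. The vector $a\in\mathbf R^W$ lists the linear coefficients (*connection weights*) and the constant terms (*offsets*). We write*
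$$h=h_1,\qquad g=h_2,\qquad m=\min(n,h).$$
*A family of networks is* balanced *if $L$ is fixed and $n,h_1,\dots,h_L$ are within a constant factor of each other.*

We assume throughout this section that $\sigma:\mathbf R\to\mathbf R$ is smooth and is not a polynomial on any interval. Examples are tanh, the logistic function, softplus, GELU and every other nonpolynomial analytic function on $\mathbf R$.

We will repeatedly put a network in *general position*, as follows. Suppose $f(a,x_0)=0$. The offsets determine, and are determined by, the net inputs and the output at $x_0$, so we may use the latter as coordinates in their place. Each derivative of $\sigma$ is nonzero on a dense open set. Thus, for any $J$, an arbitrarily small change of $a$ keeps $f(a,x_0)=0$ and gives
$$\sigma^{(j)}(z)\ne0\quad\text{for }1\le j\le J\text{ and every net input }z\text{ at }x_0. \tag{1}$$

Now hold the net inputs and the output at $x_0$ fixed. All derivatives of the layer maps at $x_0$ are then polynomials in the connection weights. Suppose we want finitely many rational functions of these derivatives to be defined and nonzero. It is enough to check each of them at *some* choice of connection weights, however distant. An arbitrarily small change then achieves all of them together. The following lemma supplies the checks.

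**Lemma 6** *Let $q=\binom{r+d}{r}$, and suppose $\sigma^{(j)}(z_l)\ne0$ for $1\le j\le d+1$ and $1\le l\le q$. For some $\gamma_1,\dots,\gamma_q\in\mathbf R^r$, the degree $d$ Taylor polynomials at $0$ of the functions $y'\mapsto\sigma'(z_l+\gamma_l\cdot y')$ are linearly independent.*

**Proof.** The coefficient matrix has entries $\sigma^{(|\alpha|+1)}(z_l)\gamma_l^\alpha/\alpha!$, for multi-indices $|\alpha|\le d$. In the expansion of its determinant, different bijections $l\mapsto\alpha$ give different monomials in the $\gamma_l$, each with a nonzero coefficient. So the determinant is a nonzero polynomial. $\square$

### 3.1 Two or More Hidden Layers

**Theorem 7** *Let $L\ge2$. Let $r,d,p,B$ be positive integers with $q=\binom{r+d}{r}\le g-1$, and suppose that either*

*(i) $p(r+1)+q+B\le m$, or*

*(ii) $p(r+1)+q+g\le m$ and $p+q+B\le n$.*

*Let $X$ be open. Among the weight vectors whose output vanishes somewhere in $X$, there is a dense open set of $a_0$ for which*
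$$V_{2d+2}(a_0,\rho)\ge Bp\lfloor\log q\rfloor$$
*for all sufficiently small $\rho$. In particular, $\mathrm{VC}(A,X)\ge Bp\lfloor\log q\rfloor$ whenever $(A,X)$ has a boundary.*

**Proof.** We start from any $a_0$ and $x_0\in X$ with $f(a_0,x_0)=0$, and first move $a_0$ by an arbitrarily small amount.

*Step 1: general position.* Arrange (1) with $J=d+1$. Let $z_i(x)$ be the net input of unit $i$ in the first hidden layer, and make the linear parts of $z_1,\dots,z_m$ independent. Let $b_1,\dots,b_m\in\mathbf R^n$ be the dual vectors in their span. Adding $b_i$ to $x$ raises $z_i$ by one and leaves the other $m-1$ net inputs unchanged.

From these $m$ units choose disjoint sets:

- $G_1,\dots,G_p$, each of size $r+1$;
- $Q$, of size $q$;
- $K$, of size $B$ in case (i) and of size $g$ in case (ii).

For $\eta\in\mathbf R^Q$ write $b(\eta)=\sum_{l\in Q}\eta_lb_l$.

Let $H(x)\in\mathbf R^g$ be the vector of net inputs of the second hidden layer. Let $F$ be the rest of the network, so that $f(a_0,x)=F(H(x))$. Let $c_i\in\mathbf R^g$ be the vector of weights leaving first layer unit $i$, and let $C_s$ be the matrix with columns $c_i$, $i\in G_s$. Define
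$$\Phi_s(y,\eta)=F\big(H(x_0+b(\eta))+C_sy\big).$$

We claim that all the $\Phi_s$ can be made $d$-regular by a small change of the connection weights beyond the first layer. By the discussion following (1), it suffices to exhibit suitable weights for one $s$ at a time. Choose them as follows.

- The first unit of $G_s$ is connected only to unit $q+1$ of the second layer, with weight one.
- The other $r$ units of $G_s$ are connected only to the units $l\le q$, with weights $\gamma_l\in\mathbf R^r$.
- The $l$th unit of $Q$ is connected only to unit $l$, with weight $1/\sigma'(z)$, where $z$ is its own net input at $x_0$.
- All other $c_i$ are zero.
- The sum of the first $q+1$ second layer outputs passes along a single path of weight one edges to the output. All other later connection weights are zero.

Writing $H_l$ for the entries of $H(x_0)$, we obtain
$$\Phi_s(y,\eta)=\chi\Big(\sigma(H_{q+1}+y_0)+\sum_{l\le q}\sigma\big(H_l+\gamma_l\cdot y'+\eta_l+O(\eta_l^2)\big)\Big).$$
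By (1), $\chi$ has a simple zero at the initial value of its argument, and $\partial\Phi_s/\partial y_0\neq0$. The argument of $\chi$ is constant on the local solution set of $\Phi_s(y,0)=0$. So $\psi_l(y')$ is a nonzero constant times $\sigma'(H_l+\gamma_l\cdot y')$, and Lemma 6 proves the claim.

In case (ii), also make the $g$ vectors $c_i$, $i\in K$, independent. This fixes $a_0$.

Regularity implies that some $\psi_l(0)$ is nonzero. Hence the derivative of $f(a_0,\cdot)$ at $x_0$ along $b_{l_0}$ is nonzero for some $l_0\in Q$. Every weight vector near $a_0$ therefore has a zero near $x_0$, and all the conditions above persist there. This gives the dense open set in the statement.

*Step 2: addresses.* Put $t_s=\sum_{i\in G_s}b_i$. Let $T$ be the span of the $t_s$ and the $b_l$ with $l\in Q$, so that $\dim T=p+q$. Choose $\xi_1,\dots,\xi_B\in\mathbf R^n$ independent modulo $T$. In case (i), take them to be the $b_i$ with $i\in K$.

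For small $\tau>0$, call the affine space $x_0+\tau\xi_j+T$ *block $j$*. There are affine functions $\lambda_j$ equal to one on block $j$ and zero on the other blocks. For $j\le B$ and $s\le p$, let
$$x_{js}=x_0+\tau\xi_j+\tau t_s+\kappa_{js}b_{l_0},$$
where the implicit function theorem supplies $\kappa_{js}=O(\tau)$ with $f(a_0,x_{js})=0$. Put
$$z_{ij}=z_i(x_0+\tau\xi_j),\qquad \Phi_{js}(y,\eta)=F\big(H(x_{js}+b(\eta))+C_sy\big).$$

Fix $\tau$ so small that every $x_{js}$ lies in $X$, every $\Phi_{js}$ is $d$-regular, and $\sigma'$ and $\sigma''$ have no zero on any interval $[z_{ij},z_{ij}+\tau]$.

At the input $x_{js}+b(\eta)$, a unit $i\in G_s$ has net input $z_{ij}+\tau$. A unit $i$ in another group, or in $K$, has net input $z_{ij}$. Neither value depends on $\eta$.

*Step 3: independent storage.* Let $G=G_1\cup\dots\cup G_p$. For each $i\in G$, add the affine function $\sum_ju_{ij}\lambda_j$ to $z_i$, where the $u_{ij}$ are small. At the input $x_{js}+b(\eta)$, this changes the net inputs of the second layer by exactly
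$$R_j+\sum_{i\in G_s}y_{ij}c_i, \tag{2}$$
where
$$R_j=\sum_{i\in G}\big(\sigma(z_{ij}+u_{ij})-\sigma(z_{ij})\big)c_i,$$
$$y_{ij}=\sigma(z_{ij}+\tau+u_{ij})-\sigma(z_{ij}+\tau)-\sigma(z_{ij}+u_{ij})+\sigma(z_{ij}).$$
The derivative of $y_{ij}$ with respect to $u_{ij}$ at zero is $\sigma'(z_{ij}+\tau)-\sigma'(z_{ij})\ne0$. So the $y_{ij}$ can be given arbitrary small values, with $u_{ij}=O(|y_{ij}|)$.

The unwanted term $R_j$ depends on the block, but not on $s$ or $\eta$. We cancel it exactly.

In case (i), the $j$th unit of $K$ has one constant output on block $j$ and a different constant output on all the other blocks. Changing its outgoing weights and the second layer offsets by $O(|R_j|)$ therefore subtracts $R_j$ on block $j$ and has no effect on the other blocks.

In case (ii), add $\sum_ju_{ij}\lambda_j$ to $z_i$ for $i\in K$ as well, where
$$\sum_{i\in K}\big(\sigma(z_{ij}+u_{ij})-\sigma(z_{ij})\big)c_i=-R_j .$$
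These $c_i$ form a basis and $\sigma'(z_{ij})\ne0$. The inverse function theorem gives a solution of size $O(|R_j|)$.

Write $y^{js}=(y_{ij})_{i\in G_s}\in\mathbf R^{r+1}$. In both cases we have shown that, for any small vectors $y^{js}$, there is a weight vector $a$ with $|a-a_0|=O(\max|y^{js}|)$ and
$$f\big(a,x_{js}+b(\eta)\big)=\Phi_{js}(y^{js},\eta)\qquad\text{for all }j,\ s,\ \eta. \tag{3}$$

*Step 4: shattering.* Apply Lemma 4 to each of the $Bp$ functions $\Phi_{js}$. By (3), their parameters can be chosen independently. We obtain $Bp\lfloor\log q\rfloor$ points of $X$ on which every labelling is realized with margin $\varepsilon^{2d+1}/2$ by weights within $C\varepsilon$ of $a_0$. Here $C$ does not depend on $\varepsilon$. With $\varepsilon=\rho/C$, the margin exceeds $\rho^{2d+2}$ for small $\rho$. $\square$

**Corollary 8** *Let $L\ge2$, $m\ge12$ and $g\ge3$, and suppose that $(A,X)$ has a boundary. Then*
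$$\mathrm{VC}(A,X)\ge\lfloor m/4\rfloor^2\,\big\lfloor\log\min(g-1,\lfloor m/4\rfloor)\big\rfloor .$$
*If also $g\le m/2$, then*
$$\mathrm{VC}(A,X)\ge\tfrac23\,n\,\lfloor m/6\rfloor\,\big\lfloor\log\min(g-1,\lfloor m/6\rfloor)\big\rfloor .$$
*In a balanced family, $\mathrm{VC}(A,X)=\Omega(W\log W)$, uniformly in $A$, $X$ and $\sigma$. If moreover $\sigma$ is a fixed rational function, then $\mathrm{VC}(A,X)$ and $\mathrm{VC}(\mathbf R^W,\mathbf R^n)$ are both $\Theta(W\log W)$.*

**Proof.** Take $r=1$, $q=\min(g-1,p)$ and $d=q-1$. For the first bound use case (i) with $p=B=\lfloor m/4\rfloor$. For the second use case (ii) with $p=\lfloor m/6\rfloor$ and $B=n-p-q$. In a balanced family $W=\Theta(m^2)$ and $g=\Theta(m)$.

Now let $\sigma$ be a ratio of polynomials of degree at most $\delta$, with positive denominator. Induction on the layers shows that $f(\cdot,x)$ is a ratio of polynomials of degree at most $\prod_l(\delta h_l+1)=W^{O(1)}$, with positive denominator. On a finite set, a small decrease of the output offset removes zero outputs without changing the labels. Lemma 3 now gives the upper bound $O(W\log W)$. $\square$

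For a polynomial activation and fixed depth, the degree of $f(\cdot,x)$ is bounded and Lemma 3 gives $O(W)$. So polynomials have to be excluded.

When the margin is a power of the radius, the bounds match for every activation under consideration.

**Corollary 9** *Let $L\ge2$ and let $X$ be bounded and open. The following hold for all sufficiently small $\rho$, and for $a_0$ in a dense open subset of the weight vectors whose output vanishes somewhere in $X$.*

*(a) In a balanced family with $W$ large, $V_D(a_0,\rho)=\Theta(W\log D)$ for $4\le D\le W$.*

*(b) Along any sequence of networks and exponents with $n\ge h$, $g=o(h)$, $W=(1+o(1))nh$, $D\to\infty$ and $\log D=o(\log g)$,*
$$V_D(a_0,\rho)=(1+o(1))\,W\log D .$$

*How small $\rho$ must be depends on the network, $X$, $a_0$ and $D$.*

**Proof.** The upper bounds are Lemma 3. For (a), use case (i) with $r=1$, $p=B=\lfloor m/4\rfloor$ and $q=d+1=\min(\lfloor D/2\rfloor,g-1,p)$.

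For (b), take
$$d=\lfloor D/2\rfloor-1,\qquad r=\Big\lfloor\min\Big(\log D,\ \frac{\log g}{2\log D}\Big)\Big\rfloor .$$
Then $r\to\infty$ and $(d/r)^r\le q\le D^r\le\sqrt g$, so $\log q=(1-o(1))\,r\log D$. Use case (ii) with $p=\lfloor(h-g-q)/(r+1)\rfloor$ and $B=n-p-q$. We have $pr=(1-o(1))h$ and $B=(1-o(1))n$, which gives the result. $\square$

Lemma 3 applies to every smooth class with $W$ parameters. Part (b) therefore says that these narrowing networks have, asymptotically, the largest local capacity at margin $\rho^D$ that any smooth model can have.

### 3.2 One Hidden Layer

We now turn to the class about which the question in [Lee *et al.* 1995] was asked,
$$f(a,x)=w_0+\sum_{i=1}^hw_i\,\sigma(z_i(x)).$$
The rank argument of that paper, combined with general position, gives a bound proportional to $W$ whenever $n,h\ge2$.

**Theorem 10** *If $L=1$ and $(A,X)$ has a boundary, then $\mathrm{VC}(A,X)\ge(n-1)(h-1)$.*

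**Proof.** Assume $n,h\ge2$. Translate a boundary point to $x_0=0$, write $z_i(x)=z_i+v_i\cdot x$, and arrange (1) with $J=h$. When $\partial f/\partial x_1\ne0$ at $0$, the boundary is locally a graph over $x'=(x_2,\dots,x_n)$. Restrict the $(n-1)(h-1)$ functions
$$x_l\,\sigma'(z_i+v_i\cdot x),\qquad i\ge2,\ l\ge2, \tag{4}$$
to this graph. Their Taylor coefficients in $x'$ are rational in the connection weights. We check at one choice of weights that their Taylor polynomials of degree $h-1$ are independent.

Take $w_1=1$, $v_1=(1,0,\dots,0)$ and $w_i=0$ for $i\ge2$, so that the graph is $x_1=0$. For $i\ge2$ take $v_i\cdot x=\gamma_ix_2$, with the $\gamma_i$ given by Lemma 6 for $r=1$ and $d=h-2$. A relation has the form
$$\sum_{i\ge2}\ell_i(x')\,\sigma'(z_i+\gamma_ix_2)=O(|x'|^h)$$
with $\ell_i$ linear. Restrict it to a line $x'=t\omega$ on which $x_2=t$, and divide by $t$. Lemma 6 gives $\ell_i(\omega)=0$. Such vectors $\omega$ span $\mathbf R^{n-1}$, so every $\ell_i$ is zero.

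Hence there is an $a_0\in A$ with all $w_i\neq0$ for which the functions (4) are independent on the boundary in $X$. Up to the factors $w_i$, they are partial derivatives of $f$ with respect to weights. So there are $(n-1)(h-1)$ boundary points at which the gradients $\nabla_af(a_0,x)$ are independent. Any signs on these points are realized by $a_0+\varepsilon v$ for a suitable $v$ and small $\varepsilon$. $\square$

To go beyond $W$ without a second hidden layer, we use low rank tensors. The *pseudo-dimension* of a class of real functions $T$ is the largest $v$ for which there are points $S_1,\dots,S_v$ and thresholds $\theta_1,\dots,\theta_v$ such that the numbers $T(S_i)-\theta_i$ take all sign vectors in $\{-1,1\}^v$. We need Corollary 3 of [Haussler 1995]: a class of $[0,1]$-valued functions of pseudo-dimension $v$ contains at most $e(v+1)(2e/\delta)^v$ functions at pairwise distance greater than $\delta$ in $L^1$ of a probability measure.

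Pseudo-dimensions of tensor models were studied in [Khavari and Rabusseau 2021]. We need a logarithmic gain at very high rank. The separate treatment of large and small terms in the proof follows the idea of [Friedman *et al.* 1989].

**Lemma 11** *There is a constant $c>0$ such that the following holds for all large $d$, with $q=2^{d^2}$ and $k=q^{d-2}$. The functions*
$$T(S)=\sum_{i=1}^k\prod_{\mu=1}^du_{i\mu}(S_\mu),\qquad S\in\{1,\dots,q\}^d,\quad u_{i\mu}\in\mathbf R^q,$$
*have pseudo-dimension at least $c\,kqd\log d$.*

**Proof.** Let $\mathcal S$ be the set of tensor products of $d$ unit vectors in $\mathbf R^q$. A random element $u\in\mathcal S$ has independent uniform factors. Fix $v\in\mathcal S$. Then $\langle u,v\rangle=\prod_\mu s_\mu$, where the $s_\mu$ are independent with density at most $\frac12\sqrt q\,(1-s^2)^{(q-3)/2}$ on $[-1,1]$. The geometric means of the $s_\mu^2$ and of the $1-s_\mu^2$ sum to at most one. Therefore, for $0<t<1$,
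$$\Pr\big(|\langle u,v\rangle|\ge t\big)\le q^{d/2}\big(1-t^{2/d}\big)^{(q-3)d/2}. \tag{5}$$

Call $u$ and $v$ *close* if $|\langle u,v\rangle|\ge d^{-2}$, and put $t_*=(8\ln q/q)^{d/2}$. For large $d$, (5) gives
$$k\Pr(u\text{ is close to }v)\le d^{-qd/4}, \tag{6}$$
$$k\Pr\big(|\langle u,v\rangle|\ge t\big)\le \exp(-t^{2/d}qd/4)\qquad(t_*\le t<1). \tag{7}$$

Let $U=(u_1,\dots,u_k)$ consist of independent random elements of $\mathcal S$, and let $T=\sum_iu_i$. For fixed $v$, let $t_1\ge t_2\ge\cdots$ be the numbers $|\langle u_i,v\rangle|$ in decreasing order. Each of the following statements fails with probability at most $d^{-5qd}$.

1. We have $t_{20}<d^{-2}$. This follows from (6).
2. For all $j>d$, we have $t_j\le\max\{t_*,(24\ln d/j)^{d/2}\}$. By (7), this fails for a given $j$ with probability at most $d^{-6qd}$.
3. The terms $\langle u_i,v\rangle$ of absolute value at most $t_*$ have a sum of absolute value at most $1/d$. The terms are symmetric, so Hoeffding's inequality bounds the failure probability by $2\exp\big(-q^2/(2d^2(8\ln q)^d)\big)$.

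When all three hold,
$$|\langle T,v\rangle|\le t_1+\dots+t_d+2/d\le20. \tag{8}$$

Choose a $d^{-3}$-net on each factor sphere, so that the products form a set of at most $d^{4qd}$ elements of $\mathcal S$. With probability $1-o(1)$, (8) holds on this whole set. Every $v\in\mathcal S$ differs from one of its elements by a sum of $d$ rank one tensors, each of norm at most $d^{-3}$. It follows that
$$|\langle T,v\rangle|\le21\ \text{ for all }v\in\mathcal S,\qquad |\langle T,v\rangle|\le5/d\ \text{ if }v\text{ is close to no }u_i. \tag{9}$$

Put $\hat T=\sqrt{q^d/k}\;T$, and take norms with respect to the uniform distribution on $S$. Expanding the powers gives
$$\mathbf E\big(\|\hat T\|_2^2-1\big)^2\le2q^{-d},\qquad \mathbf E\|\hat T\|_4^4\le3+3^d/k\le4 .$$
Call $U$ *good* if (9) holds, $\|\hat T\|_2^2\ge1/2$ and $\|\hat T\|_4^4\le10$. For large $d$, $U$ is good with probability at least $1/2$.

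Say that $U'$ *resembles* $U$ if at least $k/200$ of its members are close to some member of $U$. For fixed $U$, (6) bounds the probability of this by $2^kd^{-kqd/800}\le d^{-kqd/1000}$. We can therefore choose at least $\frac12d^{kqd/1000}$ good tuples in succession, none resembling an earlier one.

For two of these tuples, (9) gives $\langle T,T'\rangle\le21k/200+5k/d\le k/4$. Hence $\|\hat T-\hat T'\|_2^2\ge1/2$. Truncation to $[-20,20]$ moves each function by at most $\sqrt{10}/20$ in $L^2$. The truncated functions thus have pairwise squared $L^2$ distance greater than $1/8$, and so $L^1$ distance greater than $1/320$. Truncation and rescaling do not increase the pseudo-dimension, and Haussler's bound completes the proof. $\square$

**Theorem 12** *There are absolute constants $c>0$ and $m_0$ such that, if $L=1$, $m\ge m_0$ and $(A,X)$ has a boundary, then*
$$\mathrm{VC}(A,X)\ge c\,n\,m\log\log m .$$
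*This is $\Omega(W\log\log h)$ when $h=O(n)$.*

**Proof.** Let $m'=\lfloor m/8\rfloor$ and $d=\lfloor(\log m')^{1/3}\rfloor$, and take $q$ and $k$ from Lemma 11. Then $kqd\le q^d\le m'$. Choose disjoint sets $P,Q,K$ of $m'$ hidden units each, and two further units $i_0,i_1$. These are at most $m/2$ units in all.

By general position, take a zero $(a_0,x_0)\in A\times X$ satisfying (1) with $J=d+1$, at which the weight vectors of the chosen units are independent. Let $b_i$ be dual vectors for these units, and write $z_i=z_i(x_0)$. We may also assume that all $w_i\ne0$ and that the derivative of $f(a_0,\cdot)$ along $b_{i_0}$ at $x_0$ is nonzero.

The common kernel of the chosen weight vectors has dimension at least $n/2$. Extend the $b_i$ to a basis of $\mathbf R^n$ by vectors from this kernel. From the added vectors form $\lfloor n/(4qd)\rfloor$ disjoint *blocks*. Each block $\beta$ consists of $qd$ vectors $\xi_{\beta,\mu,\iota}$, with $\mu\le d$ and $\iota\le q$, and $qd$ further vectors called *columns*.

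Fix an injection $S\mapsto i(S)$ of $\{1,\dots,q\}^d$ into $K$. For a column $\xi_j$ in block $\beta$, let
$$x_{jS}=x_0+\tau\Big(\xi_j+\sum_\mu\xi_{\beta,\mu,S_\mu}+b_{i(S)}\Big)+\kappa_{jS}b_{i_0},$$
with $\kappa_{jS}=O(\tau)$ chosen so that $f(a_0,x_{jS})=0$. Fix $\tau>0$ so small that these points lie in $X$, the derivative along $b_{i_0}$ is nonzero at each of them, and $\sigma'(z_i+\tau)\ne\sigma'(z_i)$ for $i\in K$.

We perturb net inputs by affine functions that vanish at $x_0$ and are constant along every $b_i$. These can be chosen so that, at $x_{jS}$,

- each unit $i\in P$ receives the increment $\delta_i=\varepsilon\sum_\mu u^\beta_{i\mu}(S_\mu)$, with arbitrary $u^\beta_{i\mu}\in\mathbf R^q$;
- each unit $i\in Q\cup K\cup\{i_1\}$ receives an arbitrary increment $\delta_i=u_{ij}$.

*Keeping the points on the boundary.* Fix $j$, and consider the vector $(f(a,x_{jS}))_S$ at $a=a_0$. Its derivative with respect to $u_{i_1j}$ is a nonzero constant vector. Its derivative with respect to $u_{i(S)j}$ is a constant vector plus a nonzero multiple of the $S$th unit vector. These derivatives span $\mathbf R^{q^d}$. So after any sufficiently small perturbation of $P$ and $Q$, a small perturbation of $K$ and $i_1$ restores $f(a,x_{jS})=0$ for all $j$ and $S$, with $a\in A$.

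Let $\zeta=\sum\zeta_ib_i$, where $i$ ranges over $P\cup Q\cup\{i_0\}$. The derivative of the output along $\zeta$ is
$$\partial_\zeta f(a,x_{jS})=\partial_\zeta f(a_0,x_{jS})+\sum_{i\in P\cup Q}\zeta_iw_i\big(\sigma'(z_i+\delta_i)-\sigma'(z_i)\big). \tag{10}$$
The restoring perturbation does not appear in (10). The first term on the right can be given any value by the choice of $\zeta_{i_0}$.

*Storing tensors.* Assign $\lfloor m'/(kqd)\rfloor$ tensors to each column. Give each tensor $k$ units of $P$, not shared with another tensor of the same block. Give it also $kqd=dq^{d-1}$ units of $Q$, not shared with another tensor of the same column. Index the latter by pairs $(\mu,S^{-\mu})$, where $S^{-\mu}$ is $S$ with its $\mu$th entry deleted. Different tensors then use disjoint sets of perturbation variables.

To read entry $S$ of a tensor in column $j$, put
$$\zeta_i=\frac1{w_i\,\varepsilon^d\,\sigma^{(d+1)}(z_i)}$$
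on its units in $P$. Put $\zeta_i=M/w_i$ on its $d$ units $(\mu,S^{-\mu})$ in $Q$, where $M$ is large. Put $\zeta_i=0$ on the rest of $P\cup Q$.

The mixed difference formula
$$\sum_{I\subset\{1,\dots,d\}}(-1)^{d-|I|}\,\sigma'\Big(z+\varepsilon\sum_{\mu\in I}u_\mu\Big)=\varepsilon^d\sigma^{(d+1)}(z)\prod_\mu u_\mu+O(\varepsilon^{d+1})$$
shows that the contribution of $P$ to (10) is
$$T(S)+O(\varepsilon)+\sum_\mu E_\mu(S^{-\mu}).$$
Here $T$ is the tensor with factors $u^\beta_{i\mu}$. The functions $E_\mu$ collect the terms with $I\ne\{1,\dots,d\}$, each of which omits an index.

Since $\sigma''(z_i)\ne0$, we can choose $u_{ij}$ for the unit $i=(\mu,S^{-\mu})$ so that
$$M\big(\sigma'(z_i+u_{ij})-\sigma'(z_i)\big)=-E_\mu(S^{-\mu}),$$
and $u_{ij}\to0$ as $M\to\infty$. With a suitable $\zeta_{i_0}$, (10) becomes $T(S)-\theta+O(\varepsilon)$ for any prescribed threshold $\theta$. The direction $\zeta$ does not depend on the tensors stored.

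*Shattering.* Use the entries and thresholds supplied by Lemma 11. Only finitely many tensors are needed to realize all sign vectors. Take $\varepsilon$ small, and then $M$ large, so that all the resulting weight vectors lie in $A$ and all the derivatives (10) have the intended nonzero signs.

Because $f(a,x_{jS})=0$, the output at $x_{jS}+\eta\zeta$ has the sign of (10) for all small $\eta>0$. These points are therefore shattered. Their number is at least
$$\Big\lfloor\frac n{4qd}\Big\rfloor\,qd\,\Big\lfloor\frac{m'}{kqd}\Big\rfloor\;c\,kqd\log d=\Omega(nm\log\log m).\qquad\square$$

### 3.3 Gaussian Radial Basis Functions

Superlinear bounds for radial basis networks with unrestricted centres and widths were given in [Schmitt 2002]. The class in [Lee *et al.* 1995] has a fixed common width:
$$f(a,x)=\sum_{i=1}^hw_i\,e^{-|x-c_i|^2},$$
with the $w_i$ and the centres $c_i$ as parameters.

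**Corollary 13** *If $(A,X)$ has a boundary for this class, then the bounds of Theorems 10 and 12 hold with $h-1$ in place of $h$.*

**Proof.** Fix $c_1$ at its value at a boundary point, and multiply $f$ by the positive function $e^{|x-c_1|^2}$. The result is
$$w_1+\sum_{i\ge2}w_i\,e^{|c_1|^2-|c_i|^2}\,e^{2(c_i-c_1)\cdot x},$$
a network with $h-1$ hidden units and $\sigma=\exp$. For this activation, hidden offsets can be absorbed into the output weights. Every sufficiently nearby network thus arises from parameters in $A$, and the two theorems apply. $\square$

## 4 Conclusions

For balanced networks with a smooth activation that is not a polynomial on any interval, the VC-dimension is superlinear in every pair of open sets that has a boundary. With at least two hidden layers it is $\Omega(W\log W)$, and for rational activations it has the same order as with no restriction at all. The logarithmic factor thus requires neither large weights nor specially designed ones.

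The shattered sets depend on $A$, and their margins are very small. There is therefore no conflict with bounds that depend on the size of the weights at a fixed margin [Bartlett 1998]. Corollary 9 describes how the local capacity grows as the margin shrinks.

Several questions remain. For tanh, our upper bound needs a margin, and the bound without one in [Karpinski and Macintyre 1997] is much larger than $W\log W$. Our bounds are not superlinear when the first hidden layer is far wider than the input, or when a network of width $n$ has depth of order $\log n$ or more. We do not know whether, in those cases, some small open set with a boundary has VC-dimension $O(W)$.
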